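\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A Short Existence Proof for Dynamic User Equilibrium with Elastic Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The subject of this paper is the existence theorem of \cite{HFYb} for {\it dynamic user equilibrium with elastic demand} (E-DUE). We give a short proof that applies Brouwer's fixed point theorem once and involves no discretization of time. Read literally, the theorem is false. Its original proof tacitly uses two further conditions, one on weakly convergent departure rates and one on the start of the time horizon. We make both explicit, prove the theorem under them, and show by counterexamples that neither can be dropped. No {\it a priori} bound on departure rates or on demands is assumed.

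\medskip

\noindent \textbf{Keywords:} \textit{dynamic user equilibrium; elastic demand; variational inequalities; existence; weak-strong continuity}
\end{abstract}

\section{Introduction}

We study the elastic-demand version of the {\it dynamic user equilibrium} (DUE) model of \cite{Friesz1993}. Travelers choose a route and a departure time, and the number of trips depends on what a trip costs. Our aim is a short and complete proof that an equilibrium exists.

\subsection{Introductory remarks on the existence problem}

An E-DUE is a solution of a {\it variational inequality} (VI) over all nonnegative square-integrable departure rates. This set is unbounded, so fixed point theorems do not apply to it directly. Imposing a cap on the rates restores weak compactness. However, a solution of the capped problem may leave cheap departure times under-used, and it is then not an equilibrium. The substance of an existence proof is to exclude this possibility.

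\subsection{Some history of existence results}

\cite{ZM} prove existence for route choice with bounded inflows. \cite{MW} allow departure time choice and work with measures, so that their equilibria need not have departure rates. \cite{BH} obtain equilibria with bounded rates for a conservation law model on the whole time axis, and \cite{HFYa} treat Vickrey's point-queue model with fixed demand. Both papers solve a sequence of finite-dimensional problems, bound the solutions uniformly, and pass to a weak limit. \cite{HFYb} carry this scheme over to elastic demand and a general delay operator, and \cite{HFSL} follow the same route.

When a cap is part of the model, existence follows from general results on weak-strong continuous operators. \cite{CCL} use such a result for route choice. \cite{GH} do so for departure time choice and elastic demand, and refer to \cite{HFYa} for the fact that in some models a large cap is harmless. They also observe that, without a cap, a flow-independent cost that increases with time admits no equilibrium.

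\subsection{Main results}

The result we revisit is Theorem 5.6 of \cite{HFYb}. It asserts that an E-DUE exists if the delay operator and the inverse demand function are continuous and assumptions {\bf (A1)} and {\bf (A2)} below hold. That statement cannot be proved as printed, for two reasons.
\begin{itemize}
\item[(i)] The original proof ends by passing to the limit along a bounded, weakly convergent sequence. This calls for weak-strong continuity of the delay operator, our {\bf (A3)}. Continuity in norm is not enough (Example \ref{exnorm}).
\item[(ii)] The original bound on departure rates (Lemma 7.2 there) compares each time cell with the preceding one, and sets the first cell aside ``without losing generality''. The omitted case does occur, and it defeats the theorem even for one Vickrey bottleneck (Example \ref{exstart}). Our {\bf (A4)} excludes it.
\end{itemize}
Theorem \ref{main} proves the original conclusion with these two conditions made explicit. The network, the loading model and the inverse demand function remain as general as before, and the upper bound on demands postulated in the original proof is not needed. Remark \ref{remexact} replaces {\bf (A4)} by a condition that is necessary as well as sufficient.

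The proof solves a single capped problem in continuous time. Wherever a trip costs less than the inverse demand, the rate equals the cap, and at that rate congestion makes the cost rise. The cost can therefore never fall below the inverse demand unless it starts below it. This observation replaces the finite-dimensional approximations, their compactness, the cell-by-cell integral estimate and the passage to the limit.

Several ingredients are borrowed. The idea of bounding equilibrium rates by means of link capacities, and inequality \eqref{growth} which expresses it, come from \cite{BH} and \cite{HFYa,HFYb}. Solvability of the capped problem is known \citep{GH}; we include the classical proof, which goes back to \cite{Browder} and \cite{Fan}. Our contribution is to remove the cap by an elementary barrier argument applied directly to the continuous-time solution, and to identify the only way in which this can fail.

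\subsection{Organization}

Section \ref{secnotation} fixes notation. Section \ref{secvi} derives the VI formulation. Section \ref{secexist} contains the existence theorem and the counterexamples. Two lemmas are proved in the Appendix; only the first is needed for existence.

\section{Notation and background}\label{secnotation}

Departures take place in a fixed interval $[t_0,t_f]$. The finite set of paths $\mathcal P$ is partitioned into sets $\mathcal P_{ij}$, one for each origin-destination pair $(i,j)\in\mathcal W$. We work in the Hilbert space $\mathcal H=(L^2[t_0,t_f])^{|\mathcal P|}$, with inner product
$$
\langle u,v\rangle=\sum_{p\in\mathcal P}\int_{t_0}^{t_f}u_p(t)\,v_p(t)\,dt .
$$
A vector of departure rates is an element $h$ of the nonnegative cone $\mathcal H_+$.

\subsection{The effective delay operator}

Under $h$, a traveler who enters path $p$ at time $t$ has travel time $D_p(t,h)\ge0$ and arrives at time $\tau_p(t,h)=t+D_p(t,h)$. Given a desired arrival time $T_A<t_f$ and a penalty function $f$, the traveler's {\it effective delay} is
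\begin{equation}\label{cost}
\Psi_p(t,h)=\tau_p(t,h)-t+f\big(\tau_p(t,h)-T_A\big).
\end{equation}
It is assumed to be positive and measurable in $t$. We write $\Psi(h)=(\Psi_p(\cdot,h):p\in\mathcal P)$.

\subsection{Dynamic user equilibrium with elastic demand}

The demands realized by $h$ are
$$
Q_{ij}(h)=\sum_{p\in\mathcal P_{ij}}\int_{t_0}^{t_f}h_p(t)\,dt ,
$$
and the feasible set is $\widetilde\Lambda=\{(h,Q(h)):h\in\mathcal H_+\}$. Let $\Theta:\Re_+^{|\mathcal W|}\to\Re_{++}^{|\mathcal W|}$ be the inverse demand function. We define the {\it excess cost}
$$
G_p(t,h)=\Psi_p(t,h)-\Theta_{ij}[Q(h)],\qquad p\in\mathcal P_{ij},
$$
and write $G(h)=(G_p(\cdot,h):p\in\mathcal P)$.

\begin{definition}\label{defedue}
{\bf (E-DUE)} A pair $(h^*,Q^*)\in\widetilde\Lambda$ is an E-DUE if, for every $p\in\mathcal P$ and almost every $t$,
\begin{equation}\label{edue}
G_p(t,h^*)\ge0\qquad\hbox{and}\qquad h^*_p(t)\,G_p(t,h^*)=0 .
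\end{equation}
\end{definition}

\noindent This is the definition of \cite{HFYb}, written in terms of $G$.

\section{The variational inequality formulation}\label{secvi}

The following equivalence is Theorem 3.1 of \cite{HFYb}. Two test functions suffice to prove it.

\begin{theorem}\label{vithm}
{\bf (E-DUE as a VI)} A pair $(h^*,Q^*)\in\widetilde\Lambda$ is an E-DUE if and only if, for all $(h,Q)\in\widetilde\Lambda$,
\begin{equation}\label{vi}
\sum_{p\in\mathcal P}\int_{t_0}^{t_f}\Psi_p(t,h^*)(h_p-h_p^*)\,dt-\sum_{(i,j)\in\mathcal W}\Theta_{ij}[Q^*]\,(Q_{ij}-Q^*_{ij})\ \ge\ 0 .
\end{equation}
\end{theorem}

\begin{proof}
Put $g=G(h^*)$. The left side of \eqref{vi} equals $\sum_p\int g_p(h_p-h_p^*)\,dt$.

(i) [{\it Necessity}] Under \eqref{edue}, each integrand equals $g_ph_p\ge0$.

(ii) [{\it Sufficiency}] The choice $h_p=h_p^*+\mathbf 1_{\{g_p<0\}}$ gives $g_p\ge0$ almost everywhere, for every $p$. The choice $h=0$ then gives $g_ph_p^*=0$ almost everywhere.
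\end{proof}

\section{Existence of E-DUE}\label{secexist}

\subsection{The existence theorem}

We rely on two textbook facts; for the second, see \citet[Chapter 3]{Brezis}.

\begin{theorem}\label{brouwer}
{\bf (Brouwer)} A continuous map of a nonempty, compact, convex subset of a finite-dimensional space into itself has a fixed point.
\end{theorem}

\begin{proposition}\label{weak}
A bounded, closed, convex subset of a separable Hilbert space is compact and metrizable in the weak topology.
\end{proposition}

Our first two assumptions are those of \cite{HFYb}, in the form in which they are used there.

\medskip
\noindent{\bf (A1).} There is $\Delta>-1$ such that $f(y)-f(x)\ge\Delta(y-x)$ whenever $x<y$ lie in the range of arguments at which $f$ is evaluated.

\medskip
\noindent{\bf (A2).} Every path obeys the first-in-first-out rule, and every link has a finite exit capacity. Travelers who enter $p$ during $[s,t]$ thus leave its last link during $[\tau_p(s,h),\tau_p(t,h)]$. With $M$ the largest capacity, this gives
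\begin{equation}\label{capacity}
\int_s^t h_p(r)\,dr\le M\big(\tau_p(t,h)-\tau_p(s,h)\big),\qquad t_0\le s<t\le t_f .
\end{equation}

Set $c=(1+\Delta)/M>0$. By \eqref{cost}, {\bf (A1)} and \eqref{capacity}, for $s<t$,
\begin{align}
G_p(t,h)-G_p(s,h)&\ge(1+\Delta)\big(\tau_p(t,h)-\tau_p(s,h)\big)-(t-s)\nonumber\\
&\ge c\int_s^th_p(r)\,dr-(t-s).\label{growth}
\end{align}
In particular, $\Psi_p(t,h)+t$ is nondecreasing in $t$. From now on we take $\Psi_p(t_0,h)$ to be the right limit at $t_0$. This affects no integral, and the bound \eqref{growth} remains valid for $s=t_0$.

Fix any number $B>1/c$ and let
$$
K=\{h\in\mathcal H:\ 0\le h_p\le B\hbox{ almost everywhere, for all }p\in\mathcal P\}.
$$
The set $K$ is only a tool of the proof; the VI to be solved is still \eqref{vi}, over all of $\widetilde\Lambda$.

We say that $h$ {\it favors the initial time} if, for some $(i,j)\in\mathcal W$ and $p\in\mathcal P_{ij}$,
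\begin{equation}\label{favor}
G_p(t_0,h)<0\quad\hbox{and}\quad G_p(t_0,h)<G_q(t,h)\quad\forall q\in\mathcal P_{ij},\ \forall t\in(t_0,t_f].
\end{equation}
In words, leaving at the very first instant is strictly better than staying at home, and strictly better than leaving later by any route. The two remaining assumptions are as follows.

\medskip
\noindent{\bf (A3).} $\Psi$ maps $K$ into $\mathcal H$, and $\Psi(h^n)\to\Psi(h)$ in norm whenever $h^n\to h$ weakly in $K$.

\medskip
\noindent{\bf (A4).} No $h\in K$ favors the initial time.

\begin{remark}
Assumption {\bf (A3)} is the kind of continuity used by \cite{CCL} and \cite{GH}. Assumption {\bf (A4)} asks that the horizon start early enough, and it can often be checked without knowing the loading model. Suppose that {\bf (A1)} holds on $\Re$. Then $x+f(x-T_A)$ is increasing in $x$, and $\tau_p\ge t_0$, so $\Psi_p(t_0,h)\ge f(t_0-T_A)$. Hence {\bf (A4)} holds whenever
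$$
f(t_0-T_A)\ge\Theta_{ij}[Q]\qquad\hbox{for all }Q\hbox{ and }(i,j).
$$
\end{remark}

\begin{theorem}\label{main}
{\bf (Existence of E-DUE)} Let $\Theta$ be continuous and let {\bf (A1)}--{\bf (A3)} hold. Then there is $h^*\in K$ such that either $(h^*,Q(h^*))$ is an E-DUE or $h^*$ favors the initial time. In particular, if {\bf (A4)} also holds, then the variational inequality \eqref{vi} has a solution.
\end{theorem}

\begin{proof}
{\it Step 1: the capped problem.} If $h^n\to h$ weakly in $K$, then $Q(h^n)\to Q(h)$, and so $G(h^n)\to G(h)$ in norm. Lemma \ref{lemcap} of the Appendix therefore gives $h^*\in K$ with
\begin{equation}\label{capped}
\langle G(h^*),\,k-h^*\rangle\ge0\qquad\forall k\in K .
\end{equation}
Write $g=G(h^*)$ and take $k_p=B\,\mathbf 1_{\{g_p<0\}}$. Each function $g_p(k_p-h_p^*)$ is nonpositive, so \eqref{capped} forces it to vanish almost everywhere. Thus, almost everywhere,
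\begin{equation}\label{bang}
h_p^*=B\ \hbox{ where }g_p<0,\qquad h_p^*=0\ \hbox{ where }g_p>0 .
\end{equation}

{\it Step 2: a negative excess cost can be traced back to $t_0$.} We claim that
\begin{equation}\label{claim}
t>t_0,\quad g_p(t)<0\quad\Longrightarrow\quad g_p(t_0)<g_p(t).
\end{equation}
Suppose that the set $S=\{r\in[t_0,t]:g_p(r)\ge0\}$ is nonempty, and let $s=\sup S$. By \eqref{bang}, $h_p^*=B$ almost everywhere on $(s,t]$. For each $r\in S$, inequality \eqref{growth} and $cB>1$ give
$$
g_p(t)\ \ge\ g_p(r)+cB(t-s)-(t-r)\ \ge\ r-s .
$$
Taking the supremum over $r\in S$ yields $g_p(t)\ge0$, a contradiction. So $S$ is empty, and $h_p^*=B$ almost everywhere on $[t_0,t]$. Now \eqref{growth} gives $g_p(t)-g_p(t_0)\ge(cB-1)(t-t_0)>0$, which proves \eqref{claim}.

{\it Step 3: conclusion.} If $g_p\ge0$ on $(t_0,t_f]$ for every $p$, then \eqref{bang} gives \eqref{edue}. In that case $(h^*,Q(h^*))$ is an E-DUE, and it solves \eqref{vi} by Theorem \ref{vithm}.

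Otherwise the excess cost is negative at some time after $t_0$ on some path, say in $\mathcal P_{ij}$. Choose $p\in\mathcal P_{ij}$ with the smallest value of $g_p(t_0)$. By \eqref{claim}, this value is negative. For $q\in\mathcal P_{ij}$ and $t>t_0$, either $g_q(t)\ge0>g_p(t_0)$, or \eqref{claim} gives $g_q(t)>g_q(t_0)\ge g_p(t_0)$. Hence $h^*$ favors the initial time.
\end{proof}

\begin{remark}\label{remexact}
The argument misses no equilibrium. By Lemma \ref{lembound}, the departure rates of any E-DUE lie in $K$. By \eqref{edue}, they solve \eqref{capped} and have nonnegative excess costs at $t_0$. Together with Steps 1--3, this shows that {\it the equilibria are exactly the solutions of \eqref{capped} that do not favor the initial time}. It is therefore necessary and sufficient for existence that {\bf (A4)} hold at one solution of \eqref{capped}.
\end{remark}

\subsection{Neither added condition can be dropped}

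Each example below has one link and one path, so we omit subscripts. Each satisfies all the printed hypotheses of Theorem 5.6 of \cite{HFYb}.

\begin{example}\label{exstart}
{\bf (No equilibrium without (A4))} Take any horizon, any $T_A$, and any continuous $f\ge0$ satisfying {\bf (A1)} on $\Re$. Consider the bottleneck of \cite{Vickrey} with unit capacity and unit free-flow time. With $H(t)=\int_{t_0}^th(r)\,dr$, its arrival time is
$$
\tau(t,h)=1+H(t)+\max_{t_0\le s\le t}\big(s-H(s)\big).
$$
Inequality \eqref{capacity} holds with $M=1$. Weak convergence of $h$ implies uniform convergence of $H$, and hence of $\Psi$. So $\Psi$ satisfies {\bf (A3)} and is also continuous in norm.

The function $\Psi(\cdot,h)$ is continuous, and its initial value $\psi_0=1+f(t_0+1-T_A)$ does not depend on $h$. Any E-DUE must therefore have $\Theta[Q^*]\le\psi_0$. By Lemma \ref{lembound}, it also has $Q^*\le(t_f-t_0)/c$. For $\Theta[Q]=Ce^{-Q}$ with $C>\psi_0\,e^{(t_f-t_0)/c}$, these two requirements are incompatible.
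\end{example}

The second example exploits the classical fact that a noncompact convex set in a normed space admits a continuous self-map without fixed points \citep{Klee}. We construct the map explicitly.

\begin{example}\label{exnorm}
{\bf (No equilibrium if (A3) is replaced by continuity in norm)} Let $[t_0,t_f]=[0,1]$, $T_A=0$, $f(x)=\max\{x,-x/2\}$ and $\Theta[Q]=2+e^{-Q}$. For $r>0$, let $w_r(t)=1$ if $\lfloor t/r\rfloor$ is even, and $w_r(t)=0$ otherwise. Define
$$
\rho(h)=\max_{0\le t\le1}\left|\int_0^t\Big(h-\frac12\Big)ds\right|+\int_0^1\min\{|h|,|h-1|\}\,ds .
$$
The two terms cannot both vanish, so $\rho(h)>0$. Moreover $\rho(w_r)\le r/2$, so the map $h\mapsto w_{\rho(h)}$ has no fixed point. This map is continuous in norm, because $\rho$ is, and because $r\mapsto w_r$ is continuous into $L^2$ by dominated convergence. Now put
$$
g(t,h)=\int_0^t\big(h-w_{\rho(h)}\big)\,ds,\qquad \tau(t,h)=\frac{\Theta[Q(h)]+g(t,h)+t}{2}.
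$$
Since $g\ge-t$, we have $\tau>1\ge t$, so travel times are positive. Since $w_r\le1$, inequality \eqref{capacity} holds with $M=2$. Formula \eqref{cost} gives $\Psi=\Theta+g$. Thus $\Psi$ is continuous in norm and $G=g$. Assumption {\bf (A4)} holds because $g(0,h)=0$.

At an E-DUE we would have $g\ge0$ and $gh=0$, and therefore
$$
\frac{d}{dt}\,g^2=2g\,\big(h-w_{\rho(h)}\big)=-2g\,w_{\rho(h)}\le0
$$
almost everywhere. As $g(0,h)=0$, this forces $g\equiv0$. Then $h=w_{\rho(h)}$, which is impossible.
\end{example}

\section{Conclusion}

Existence of an E-DUE follows from one capped variational inequality and the growth estimate \eqref{growth}. The cap can bind only on an initial interval of time, and only when the first instant is strictly the best time to leave. The theorem of \cite{HFYb} holds once this case is excluded and continuity is understood in the weak-strong sense. Without either of these amendments it fails.

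\section{Appendix}

\begin{lemma}\label{lemcap}
Let $G:K\to\mathcal H$ map weakly convergent sequences to norm convergent sequences, with $G(h^n)\to G(h)$ when $h$ is the weak limit. Then \eqref{capped} has a solution $h^*\in K$.
\end{lemma}

\begin{proof}
Give $K$ the weak topology, in which it is compact and metrizable by Proposition \ref{weak}. For each $k\in K$, the function $\varphi_k(h)=\langle G(h),h-k\rangle$ is continuous, since it pairs a norm convergent sequence with a weakly convergent one.

If \eqref{capped} has no solution, the open sets $\{\varphi_k>0\}$ cover $K$. Choose a finite subcover, indexed by $k^1,\dots,k^m$, and let $a_l=\max\{\varphi_{k^l},0\}$. Then $\sum_la_l>0$ on $K$, and
$$
h\ \mapsto\ \frac{\sum_la_l(h)\,k^l}{\sum_la_l(h)}
$$
maps the convex hull of $k^1,\dots,k^m$ continuously into itself. By Theorem \ref{brouwer} it has a fixed point $h$. At this point
$$
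0=\Big\langle G(h),\ \sum_la_l(h)\,(h-k^l)\Big\rangle=\sum_la_l(h)^2>0 ,
$$
a contradiction.
\end{proof}

The next lemma is used only in Remark \ref{remexact} and Example \ref{exstart}. Bounds of this kind go back to \cite{BH}.

\begin{lemma}\label{lembound}
Under {\bf (A1)} and {\bf (A2)}, every E-DUE satisfies $h_p^*\le1/c=M/(1+\Delta)$ almost everywhere, for all $p\in\mathcal P$.
\end{lemma}

\begin{proof}
Let $Z=\{t:G_p(t,h^*)=0\}$. By \eqref{edue}, $h_p^*=0$ almost everywhere outside $Z$. For $s<t$ in $Z$, inequality \eqref{growth} gives $c\int_s^th_p^*\,dr\le t-s$. The set $Z$ has at most countably many isolated points. Hence almost every point of $Z$ is both an accumulation point of $Z$ and a Lebesgue point of $h_p^*$. At such a point, difference quotients taken along $Z$ give $c\,h_p^*\le1$.
\end{proof}

\end{document}
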